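# A Black-Box Approach to Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play computes a *Minimax Winner* of intransitive preferences, provided that one has a no-regret learner for the policy class. We ask whether an ordinary reinforcement learning (RL) solver, which only maximizes a fixed reward, is enough. For preferences aggregated over a population of raters, the answer depends on one detail of the feedback. If a rater can occasionally be shown *three* trajectories, then $\widetilde O(D^2/\epsilon^4)$ solver calls give an $\epsilon$-approximate Minimax Winner, where $D$ measures the complexity of a *single* rater. The bound does not depend on the policy class, the environment, the horizon or the size of the population. If only anonymous *pairwise* comparisons are available, no polynomial reduction exists: for Bradley–Terry raters with utilities in $[0,B]$, the optimal number of calls is $(1+B)^{\Theta(1/\epsilon)}$. The lower bound holds even with a perfect preference model and a transitive aggregate preference. Thus three-way comparisons make the Minimax Winner exponentially cheaper to find, although pairwise comparisons already determine it.

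## 1. Introduction

Reward-based reinforcement learning from human feedback (RLHF) is modular. Once a reward has been fitted, any RL algorithm can be used to maximize it. But raters disagree, and their aggregate preference may contain cycles that no reward can express. This motivates the Minimax Winner, a randomized policy that wins at least half of its comparisons against every other policy (Dudík et al., 2015; Munos et al., 2023; Swamy et al., 2024).

Methods for this target have lost the modularity. Self-Play Preference Optimization (SPO; Swamy et al., 2024) needs a learner with no regret against a changing sequence of rewards. Its sequential guarantee is obtained by running a separate learner at every history. Wang et al. (2023), who asked whether RLHF is harder than standard RL, similarly reduce general preferences to adversarial or multi-agent RL. For arbitrary games this gap is real: with only best-response oracles, solving a game with $N$ strategies takes $\widetilde\Omega(\sqrt N)$ time (Hazan and Koren, 2016).

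Preference games have additional structure, because they are averages over individual raters. Each rater may be simple even when the average has very large rank. We determine when this structure makes an RL solver sufficient. Our contributions are as follows.

**1. We reduce Minimax Winners to ordinary RL in polynomial time.** Our algorithm, *Double-duel Self-Play* (`DSP`), calls the solver once per round on a binary reward. It has regret $\widetilde O(\sqrt D\,T^{3/4})$ against any sequence of opponents (Theorem 2.3). It fits no model of the raters, and it allows individual raters to be intransitive.

**2. We prove that pairwise preference models admit no such reduction.** Every black-box reduction that uses only aggregate pairwise preferences needs $(1+B)^{\Omega(1/\epsilon)}$ solver calls or exponentially many queries (Theorem 2.5). This holds for arbitrary nonlinear and randomized reward relabeling.

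**3. We show that the exponent is tight and that an assumption on the raters is necessary.** With pairwise feedback, $(1+B)^{O(1/\epsilon)}$ calls suffice (Theorem 2.6). With rankings of lists of any length, $\Omega(D)$ calls are still needed (Proposition 2.7).

| Method | Primitive | Feedback | Calls to the primitive |
|---|---|---|---|
| SPO | No-regret learner | Pairs | Determined by the learner's regret |
| Best possible reduction (Theorems 2.5, 2.6) | RL solver | Pairs | $(1+B)^{\Theta(1/\epsilon)}$ |
| `DSP` (Corollary 2.4) | RL solver | Pairs, and an $O(\epsilon)$ fraction of triples | $\widetilde O(B^2/\epsilon^4)$ |

*Table 1. The cost of an $\epsilon$-approximate Minimax Winner for a population of Bradley–Terry raters with utilities in $[0,B]$, $B\ge1$.*

Appendix A discusses related work, and Appendix B contains the full proofs.

## 2. Reinforcement Learning from Human Feedback via Reward Maximization

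### 2.1 Preliminaries

A policy maps a random context, such as a prompt, to a distribution over a set $\Xi$ of trajectories. The policy class $\Pi$ and the environment are arbitrary, and all functions are assumed measurable. We write $\Delta(\Pi)$ for the finite mixtures of policies. A mixture draws one of its components at the start of each episode.

Let $\theta$ denote the context together with a random rater. In a **duel**, a fresh rater chooses between two trajectories for the same context. For $p,q\in\Delta(\Pi)$, let
$$\mathcal P(p,q)=2\Pr[\xi\text{ beats }\xi']-1,\qquad \xi\sim p,\quad \xi'\sim q .$$
Trajectories are always drawn independently of each other and of the rater, given the context. The function $\mathcal P$ is bilinear and anti-symmetric. A policy $p$ is an **$\epsilon$-approximate Minimax Winner** ($\epsilon$-MW) if $\mathcal P(\pi,p)\le\epsilon$ for all $\pi\in\Pi$.

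**RL solver.** A *reward* is a randomized program $r$ that maps a context and a trajectory to $[0,1]$. It may roll out known policies and query raters. Let $J(\pi,r)$ be its mean under $\pi$. An *$\eta$-accurate solver* takes $r$ and returns $\pi\in\Pi$ with
$$J(\pi,r)\ge\sup_{\pi'\in\Pi}J(\pi',r)-\eta .$$

### 2.2 A Brief Introduction to Rater Populations

We allow an arbitrary, unknown distribution over raters from either of two families.

**Definition 2.1 (Scoring raters).** Given $\theta$, each displayed trajectory $\xi$ receives an independent score with density $f_\theta(\cdot\mid\xi)$, and the highest score wins. The population has *resolution* $D$ if there are envelopes $\bar f_\theta$ with $f_\theta(\cdot\mid\xi)\le\bar f_\theta$ for all $\xi$ and $\mathbb E_\theta\int\bar f_\theta(z)\,dz\le D$.

Suppose the score is a utility $u_\theta(\xi)\in[0,B]$ plus noise with a unimodal density bounded by $\kappa$. Then $D\le1+\kappa B$. Gumbel noise gives a *Bradley–Terry population of range $B$*, for which $D\le 1+B/e$ and
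$$\mathcal P(\xi,\xi')=\mathbb E_\theta\tanh\frac{u_\theta(\xi)-u_\theta(\xi')}2 .$$
Raters who assign one of $L$ grades and break ties at random have $D\le L$. The utilities and grades can be arbitrary, non-Markovian functions of the trajectory.

**Definition 2.2 (Low-rank raters).** The population has *rank* $D$ if
$$\Pr[\xi'\text{ beats }\xi\mid\theta]=\langle\phi_\theta(\xi),\psi_\theta(\xi')\rangle$$
for unknown maps $\phi_\theta:\Xi\to[0,1]^D$ and $\psi_\theta:\Xi\to[-1,1]^D$. A rater's answers are independent given $\theta$ and the trajectories.

These raters may be intransitive, and different raters may use unrelated features. For finite $\Xi$, every matrix of win probabilities of rank at most $D$ has this form: express its rows in a maximum-volume row basis and apply Cramer's rule.

Neither definition bounds the rank of the aggregate preference $\mathcal P$.

**Double duels.** A double duel asks *one* rater whether $\xi'$ beats *both* $\xi$ and $\xi''$. A scoring rater picks the best of the three. A low-rank rater judges the two pairs $(\xi',\xi)$ and $(\xi',\xi'')$.

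### 2.3 `DSP`: Double-duel Self-Play

> **Algorithm 1: `DSP`**
>
> **Input:** rounds $T$, parameters $\lambda,\gamma\in(0,1]$, an RL solver.
>
> Obtain any $p_1\in\Pi$ from the solver. For $t=1,\dots,T$:
>
> 1. Play $p_t$ and receive an opponent $q_t$. In self-play, $q_t=p_t$.
> 2. Define the reward $r_t(\xi)$ by the following program.
>    - Draw $s$ uniformly from $\{1,\dots,t\}$. In the context of $\xi$, draw $\xi'\sim q_s$ and $\xi''\sim p_t$.
>    - With probability $1-\lambda$, ask whether $\xi'$ beats $\xi$. Otherwise ask whether $\xi'$ beats both $\xi$ and $\xi''$.
>    - Return $0$ if the answer is yes, and $1$ if it is no.
> 3. Let $\pi_t$ be the solver's output on $r_t$, and set $p_{t+1}=(1-\gamma)p_t+\gamma\pi_t$.
>
> **Return** $\bar p=\frac1T\sum_{t=1}^Tp_t$.

With $\lambda=0$, the reward is the win rate against past iterates, much as in the practical version of SPO. In a double duel, the outcome depends on $\xi$ only when the current policy's sample $\xi''$ loses. The solver therefore gets extra credit for winning over raters whom the current policy fails to win over.

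Let $K=D\,(1+\ln(1+DT))$.

**Theorem 2.3.** Suppose the population has resolution $D$ or rank $D$, and let $T\ge16K^2$. Run Algorithm 1 with $\gamma=T^{-1/2}$, $\lambda=2\sqrt K\,T^{-1/4}$ and a solver of accuracy $\eta\le\sqrt K\,T^{-3/4}$. Then for every, possibly adaptive, sequence of opponents,
$$\sup_{\mu\in\Delta(\Pi)}\sum_{t=1}^T\big[\mathcal P(\mu,q_t)-\mathcal P(p_t,q_t)\big]\le11\sqrt K\,T^{3/4}.$$

*Proof sketch.* The probability of losing a double duel is a positive semidefinite bilinear form in the two policies that face $\xi'$. Each solver call is therefore a Frank–Wolfe step on a convex quadratic. The curvature of this quadratic controls how much each rater's opinion of the policy changes, as measured against past opponents. A new opponent may probe a direction that is not yet controlled, but for each rater the total amount of such novelty is bounded. Its average over raters is at most $K$, however diverse the population is. See Appendix B.2. ∎

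In self-play $\mathcal P(p_t,p_t)=0$, so the left-hand side equals $T\sup_\mu\mathcal P(\mu,\bar p)$. This is the single-player argument of Swamy et al. (2024), and it gives our main positive result.

**Corollary 2.4.** For every policy class and environment, `DSP` returns an $\epsilon$-MW after
$$O\!\left(\frac{D^2\log^2(2D/\epsilon)}{\epsilon^4}\right)$$
calls to a solver of accuracy $\eta=\Theta\big(\epsilon^3/(D\log(2D/\epsilon))\big)$.

Each reward evaluation uses one rater and at most two extra rollouts, and it is a double duel with probability at most $\epsilon$. So the sample complexity and running time of the solver carry over with polynomial overhead. A solver that can fail is handled by a union bound over its calls.

### 2.4 Pairwise Preferences Are Not Enough

**Q1: *Could a better relabeling of pairwise outcomes replace the double duels?***

It could not. A *black-box reduction* is a randomized algorithm that learns about $\Pi$ and the raters only through solver calls and queries. We give it considerable power:

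- It has unlimited computation, and its queries return exact probabilities.
- It receives a complete description of each policy that the solver returns.
- It may output any distribution over trajectories, even one outside $\Delta(\Pi)$.

It has *budget* $Q$ if it submits at most $Q$ trajectories in its own queries, and each of its rewards submits at most $Q$ trajectories per evaluation.

**Theorem 2.5.** There is an absolute constant $c>0$ with the following property. Let $B\ge1$, $0<\epsilon\le c$ and $N=\lfloor(1+B)^{c/\epsilon}\rfloor$. Let $\Xi=\{0,1\}^H$, where $2^{H/16}\ge100N^4$. Consider any black-box reduction that queries only duels, has budget $2^{H/8}$, and makes fewer than $N$ solver calls. Then there are a policy class, a Bradley–Terry population of range $B$ and a $2^{-H/16}$-accurate solver for which its output is not an $\epsilon$-MW with probability at least $3/4$.

*Proof sketch.* We build a *ladder* of $N$ policies in which every policy beats every lower one by exactly the same margin $\delta\ge2\epsilon$. Raters whose utilities oscillate at different frequencies can sustain such a ladder for exponentially many rungs. In duels against known trajectories, all undiscovered rungs look identical. The solver can then reveal at most one new rung per call. See Appendices B.3 and B.4. ∎

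The aggregate preference in this instance is transitive, and the solver keeps no state between calls. The theorem is consistent with the guarantee of SPO. It shows that the no-regret learner which SPO assumes cannot be built efficiently from a solver and a pairwise preference model.

**Q2: *Is this the true cost of pairwise feedback?***

It is, up to the constant in the exponent.

**Theorem 2.6.** For a Bradley–Terry population of range $B\ge1$ and $\epsilon\le1$, an $\epsilon$-MW can be found with probability $0.99$ using $(1+B)^{O(1/\epsilon)}$ sampled duels and $(1+B)^{O(1/\epsilon)}$ calls to an $\epsilon/20$-accurate solver. Each reward evaluation uses one duel.

**Q3: *Would longer rankings remove the dependence on $D$?***

They would not, even for one rater. In particular, transitivity of the individual raters is not enough for a black-box reduction.

**Proposition 2.7.** Let $N\ge2$ and $\Xi=\{0,1\}^H$, where $2^{H/16}\ge100N^4$. Consider any black-box reduction with budget $2^{H/8}$ and fewer than $N$ solver calls, which may query the exact distribution of the ranking of any list. There are a policy class, a single scoring rater of resolution $N+1$ and a $2^{-H/16}$-accurate solver for which its output is not a $\frac12$-MW with probability at least $3/4$.

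## 3. Discussion

For a population of simple raters, computing a Minimax Winner is no harder than maximizing rewards, up to polynomial factors, provided that the feedback records how one rater's judgments vary together. A pairwise preference model discards this information. Our results give a computational reason to collect best-of-three labels, or to keep track of which comparisons came from the same rater.

Two limitations remain. We have not shown that the exponents in $D^2/\epsilon^4$ are optimal. The solver must also accept noisy rewards that depend on whatever the raters look at. If they judge only the final state, this is an ordinary terminal reward. If they judge the whole trajectory, it is a trajectory-level reward.

## A. Related Work

**Learning Minimax Winners.** Dudík et al. (2015) compute contextual Minimax Winners with a classification oracle, and Saha and Krishnamurthy (2022) use an online regression oracle. Recent oracle-efficient learners for adversarial contextual bandits (Buzaglo and Hazan, 2026; Banihashem and Hajiaghayi, 2026) can serve as the learner in SPO. Hait et al. (2026) and Zhang (2026) give last-iterate rates for matrix games. All of these bounds are polynomial in the number of actions, which here is the number of trajectories. To our knowledge, Corollary 2.4 is the first polynomial reduction to reward maximization for heterogeneous populations with no dependence on $\Xi$ or $\Pi$.

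**Games with best-response oracles.** Linear optimization suffices for bilinear games given by explicit features (Immorlica et al., 2011; Juditsky and Nemirovski, 2016). Our raters' features are hidden and differ across the population. For general games, Hanneke et al. (2021) and Assos et al. (2023) relate minimax theorems and oracle complexity to triangular submatrices. The algorithm for Theorem 2.6 follows the approach of Assos et al. The logarithmic cost of triangular matrices goes back to Kwapień and Pełczyński (1970). We determine how long a ladder Bradley–Terry populations allow, and turn an exact ladder into a lower bound against all reward programs.

**Online optimization.** The outer loop of `DSP` is the online Frank–Wolfe method of Hazan and Kale (2012). Lemma B.1 adapts the coverability potential of Xie et al. (2023) and the elliptical potential (see Abbasi-Yadkori et al., 2011). The new ingredient is a regularizer that adapts to each rater separately and whose gradient can be sampled with one double duel.

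**Heterogeneous raters.** Gölz et al. (2025) study the welfare of Minimax Winners in Bradley–Terry populations. Chidambaram et al. (2025) and Cherapanamjeri et al. (2025) show that comparisons of three items can *identify* population models that pairs cannot. Our separation is computational: the pairwise preferences determine the solution completely.

## B. Proofs

### B.1 A Potential Lemma for Both Rater Families

For an opponent $q$, draw $\theta$ and $\xi'\sim q$. For scoring raters let $y=(\theta,z)$, where $z$ is the score of $\xi'$. For low-rank raters let $y=(\theta,\xi')$. Write $\mathbb E_t$ for the expectation over $y$ when $q=q_t$.

Let $F_p(y)\in[0,1]$ be the probability, given $y$, that the opponent beats a fresh trajectory from $p$. It is affine in $p$ and does not depend on $q$. In both families, conditional independence gives
$$\Pr[\xi'\text{ beats }\xi]=\mathbb E_tF_p,\qquad \Pr[\xi'\text{ beats both }\xi\text{ and }\xi'']=\mathbb E_t[F_pF_{p'}] \tag{1}$$
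for $\xi'\sim q_t$, $\xi\sim p$ and $\xi''\sim p'$. In particular, $\mathcal P(p,q_t)=1-2\mathbb E_tF_p$.

**Lemma B.1.** For any $q_1,\dots,q_T$ there are numbers $c_t\ge0$ with $\sum_tc_t\le K$ such that, for all $t$ and all $G=F_p-F_{p'}$,
$$(\mathbb E_t|G|)^2\le c_t\Big(1+\sum_{s\le t}\mathbb E_sG^2\Big).$$

*Proof for scoring raters.* Let $f_t(\theta,z)$ be the score density of $q_t$ given $\theta$, and let $g_t=\sum_{s\le t}f_s$. Put $c_t=\mathbb E_\theta\int f_t^2/g_t\,dz$, with $0/0=0$. By Cauchy–Schwarz,
$$(\mathbb E_t|G|)^2\le c_t\,\mathbb E_\theta\!\int G^2g_t\,dz=c_t\sum_{s\le t}\mathbb E_sG^2 .$$
Fix $(\theta,z)$ with $\bar f_\theta(z)>0$. Set $x_t=f_t/\bar f_\theta\in[0,1]$ and $X_t=\sum_{s\le t}x_s$. Then
$$\sum_t\frac{x_t^2}{X_t}\le\sum_t\int_{X_{t-1}}^{X_t}\min(1,1/v)\,dv\le1+\ln T .$$
Multiplying by $\bar f_\theta$ and integrating gives $\sum_tc_t\le D(1+\ln T)$. This is at most $K$, since $D\ge1$.

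*Proof for low-rank raters.* For each $\theta$, let
$$M_t=\mathbb E_{\xi'\sim q_t}[\psi_\theta(\xi')\psi_\theta(\xi')^\top],\qquad \Sigma_t=\tfrac1DI+\sum_{s\le t}M_s .$$
Put $c_t=\mathbb E_\theta\operatorname{tr}(\Sigma_t^{-1}M_t)$. We can write $G(\theta,\xi')=\langle a_\theta,\psi_\theta(\xi')\rangle$ with $a_\theta\in[-1,1]^D$. By Cauchy–Schwarz,
$$(\mathbb E_t|G|)^2\le c_t\,\mathbb E_\theta[a_\theta^\top\Sigma_ta_\theta]\le c_t\Big(1+\sum_{s\le t}\mathbb E_sG^2\Big).$$
Applying $1-x\le-\ln x$ to the eigenvalues of $\Sigma_t^{-1}\Sigma_{t-1}$ gives $\operatorname{tr}(\Sigma_t^{-1}M_t)\le\ln\det\Sigma_t-\ln\det\Sigma_{t-1}$. Also $\det\Sigma_0=D^{-D}$ and $\det\Sigma_T\le(\operatorname{tr}\Sigma_T/D)^D\le((1+DT)/D)^D$. Hence $\sum_tc_t\le D\ln(1+DT)\le K$. ∎

### B.2 Proof of Theorem 2.3

Fix the realized policies and opponents. The argument is deterministic, so it covers adaptive opponents.

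Let $h(x)=(1-\lambda)x+\frac\lambda2x^2$. On $[0,1]$ this function is $1$-Lipschitz and satisfies $x-\frac\lambda2\le h(x)\le x$. Define
$$\ell_t(p)=\mathbb E_t\,h(F_p),\qquad L_t=\sum_{s\le t}\ell_s,\qquad L_t^\star=\inf_{\mu\in\Delta(\Pi)}L_t(\mu),\qquad R=\sum_{t=1}^T\ell_t(p_t)-L_T^\star .$$
By (1), every $\mu\in\Delta(\Pi)$ satisfies
$$\sum_t[\mathcal P(\mu,q_t)-\mathcal P(p_t,q_t)]=2\sum_t\mathbb E_t[F_{p_t}-F_\mu]\le2R+\lambda T. \tag{2}$$

Let $a_t=L_{t-1}(p_t)-L_{t-1}^\star$ and $e_t=L_t(p_t)-L_t^\star$ be the errors of $p_t$ before and after the $t$-th opponent arrives. Both are nonnegative, and $a_1=0$. Telescoping gives
$$R=\sum_{t=1}^T(e_t-a_t).$$
Put $E=\sum_te_t$. We bound $R$ in terms of $E$, and then $E$ in terms of $R$.

**Step 1: a new opponent adds little error.** Fix $\zeta>0$ and choose $\mu$ with $L_t(\mu)\le L_t^\star+\zeta$. Let $G=F_{p_t}-F_\mu$. Since $h$ is quadratic,
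$$L_t^\star\le L_t\Big(\frac{p_t+\mu}2\Big)=\frac{L_t(p_t)+L_t(\mu)}2-\frac\lambda8\sum_{s\le t}\mathbb E_sG^2 .$$
Thus $\sum_{s\le t}\mathbb E_sG^2\le4(e_t+\zeta)/\lambda$. Moreover,
$$e_t-\zeta\le L_t(p_t)-L_t(\mu)\le a_t+\ell_t(p_t)-\ell_t(\mu)\le a_t+\mathbb E_t|G| .$$
Apply Lemma B.1 and let $\zeta\to0$ to get $e_t-a_t\le\sqrt{c_t(1+4e_t/\lambda)}$. Summing and using Cauchy–Schwarz,
$$R\le\sqrt{K\,(T+4E/\lambda)} . \tag{3}$$

**Step 2: a solver call removes a fraction of the error.** By (1),
$$J(\mu,r_t)=1-\frac1t\sum_{s\le t}\mathbb E_s\big[(1-\lambda+\lambda F_{p_t})F_\mu\big].$$
The factor in parentheses is $h'(F_{p_t})$. Expanding the quadratic therefore gives
$$L_t(\mu)=L_t(p_t)-t\,[J(\mu,r_t)-J(p_t,r_t)]+\frac\lambda2\sum_{s\le t}\mathbb E_s(F_\mu-F_{p_t})^2 . \tag{4}$$
The last term is nonnegative, so $t\sup_\mu[J(\mu,r_t)-J(p_t,r_t)]\ge e_t$. Since $J$ is affine, its suprema over $\Pi$ and over $\Delta(\Pi)$ agree. The solver's output thus satisfies
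$$t\,[J(\pi_t,r_t)-J(p_t,r_t)]\ge e_t-t\eta .$$
Now take $\mu=p_{t+1}$ in (4). We have $|F_{p_{t+1}}-F_{p_t}|\le\gamma$ and $\eta\le\lambda\gamma/2$, so
$$a_{t+1}\le(1-\gamma)e_t+\gamma t\eta+\tfrac12\lambda\gamma^2t\le(1-\gamma)e_t+\lambda\gamma^2t .$$
Summing, and using $\sum_t(e_t-a_{t+1})=R-a_{T+1}\le R$,
$$E\le R/\gamma+\lambda\gamma T^2 . \tag{5}$$

**Step 3: combining the bounds.** If $R\le0$, then (2) finishes the proof. Otherwise (3), (5) and $\gamma T\ge1$ give
$$R^2\le\frac{4K}{\lambda\gamma}R+5K\gamma T^2,\qquad\text{so}\qquad R\le\frac{4K}{\lambda\gamma}+T\sqrt{5K\gamma}.$$
With the stated parameters, $2R+\lambda T\le(6+2\sqrt5)\sqrt K\,T^{3/4}\le11\sqrt K\,T^{3/4}$. ∎

### B.3 An Exact Ladder

The margins below must be exactly equal, because a reward could amplify any difference between them.

**Lemma B.2.** There is an absolute constant $c_0>0$ such that, for all $B\ge1$ and $N\ge2$, there is a random vector $(u_0,\dots,u_N)\in[0,B]^{N+1}$ with
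$$\mathbb E\tanh\frac{u_j-u_i}2=\delta\quad\text{for all }j>i,\qquad\text{where}\qquad\delta\ge c_0\,\frac{\ln(1+B)}{\ln(N(1+B))}.$$

*Proof.* Write $\{x\}$ for the fractional part of $x$.

**A sawtooth utility.** Define the $1$-periodic function
$$g(x)=\int_0^1\tanh\Big(\frac B2\big(\{y+x\}-\{y\}\big)\Big)dy .$$
For $x\in[0,1]$,
$$g(x)=(1-x)\tanh\frac{Bx}2-x\tanh\frac{B(1-x)}2 .$$
So $g$ is odd and continuous. Its derivative is a difference of two quantities in $[0,B/2]$, so $g$ is $B/2$-Lipschitz. It is positive on $(0,\frac12)$, because $\tanh(Bx/2)/x$ is strictly decreasing.

Let $A=\int_0^{1/2}g(x)\cot(\pi x)\,dx$. This is a positive, continuous function of $B$. For $B\ge16$ and $x\in[2/B,1/4]$, we have $g(x)\ge\frac34\tanh1-\frac14>0.3$ and $\cot(\pi x)\ge1/(4x)$. Hence $A\ge0.075\ln(B/8)$ for $B\ge16$. It follows that
$$A\ge c_1\ln(1+B)\qquad\text{for all }B\ge1,$$
with an absolute constant $c_1>0$.

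**Removing high frequencies.** Let $m=\lceil(B/A)^4\rceil=O(B^4)$. Let $\zeta_0,\dots,\zeta_N$ be independent, with density proportional to $\cos^{2m}(\pi x)$ on $[-\frac12,\frac12]$. This density is an even trigonometric polynomial of degree $m$. Therefore
$$\tilde g(x):=\mathbb E\,g(x+\zeta_1-\zeta_0)=\sum_{n=1}^mb_n\sin(2\pi nx)$$
for some real numbers $b_n$.

We have $\mathbb E\sin^2(\pi\zeta_0)=1/(2m+2)$ and $|\zeta_0|\le|\sin\pi\zeta_0|/2$, so $\mathbb E|\zeta_0|\le m^{-1/2}$. Both $g$ and $\tilde g$ are $B/2$-Lipschitz and vanish at $0$. Thus for $x\ge0$,
$$|\tilde g(x)-g(x)|\le B\min(m^{-1/2},x)\le Bm^{-1/4}\sqrt x\le A\sqrt x .$$
Using $\cot(\pi x)\le1/(\pi x)$, we get $\int_0^{1/2}\tilde g(x)\cot(\pi x)\,dx\ge A(1-\sqrt2/\pi)\ge A/2$.

For integers $n\ge1$ we have the identity
$$\cot(\pi x)\sin(2\pi nx)=1+2\sum_{j=1}^{n-1}\cos(2\pi jx)+\cos(2\pi nx). \tag{6}$$
Its integral over $[0,\frac12]$ equals $\frac12$. Hence $\sum_nb_n\ge A$.

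**A random frequency.** Let $M=2mN$ and $\omega_k=(2k-1)/(2M)$ for $k=1,\dots,M/2$. For $0<j<M$ we have $\sum_k\cos(2\pi j\omega_k)=0$. By (6),
$$\frac2M\sum_k\cot(\pi\omega_k)\sin(2\pi n\omega_k)=1\qquad\text{for }1\le n<M .$$
Let $\omega$ take the value $\omega_k$ with probability proportional to $\cot(\pi\omega_k)>0$. Then $\mathbb E\sin(2\pi n\omega)=1/Z$ for all $1\le n<M$, where
$$Z=\frac2M\sum_k\cot(\pi\omega_k)\le\frac4\pi\sum_{k=1}^{M/2}\frac1{2k-1}\le2+\ln M .$$

**The population.** Draw $y$ uniformly from $[0,1]$, with $y$, $\omega$ and the $\zeta_i$ all independent. Set $u_i=B\{y+i\omega+\zeta_i\}$. For $j>i$ and $1\le n\le m$ we have $1\le n(j-i)<M$, so
$$\mathbb E\tanh\frac{u_j-u_i}2=\mathbb E\,\tilde g\big((j-i)\omega\big)=\frac1Z\sum_nb_n=:\delta .$$
Finally, $\delta\ge c_1\ln(1+B)/(2+\ln(2mN))$ and $m=O(B^4)$. ∎

### B.4 Proofs of Theorem 2.5 and Proposition 2.7

There is a single context. A *labeling* is a map $\sigma:\{0,1\}^H\to\{0,\dots,N\}$. Let $S_i=\sigma^{-1}(i)$, let $\pi_i$ be uniform on $S_i$, and let $\Pi=\{\pi_1,\dots,\pi_N\}$. Call the feedback *ordinal* if the answer to every query is a fixed function of the relative order, including ties, of the labels of the submitted trajectories.

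Put $\eta=2^{-H/16}$. On a reward $r$, our solver draws fresh independent uniform variables $Y_i\in[0,1]$ and returns the policy $\pi_i$ that maximizes
$$J(\pi_i,r)-\beta_i,\qquad\beta_i=\frac\eta{2N}(2i-Y_i).$$
The penalties $\beta_i$ lie in $[0,\eta]$ and increase strictly with $i$. In particular, the solver is $\eta$-accurate.

**Lemma B.3.** Suppose $100N^4\eta\le1$ and the feedback is ordinal. For any black-box reduction with budget $\eta^{-2}$ and fewer than $N$ solver calls, there is a labeling with $S_1,\dots,S_N$ nonempty on which its output $\hat p$ satisfies $\hat p(S_N)<\frac12$ with probability at least $3/4$.

*Proof.* Label the strings independently. Each label $i\ge1$ has probability $\eta^8=2^{-H/2}$, and label $0$ has the remaining probability. Then $n:=\mathbb E|S_i|=\eta^{-8}$ for $i\ge1$. We may assume that the reduction makes exactly $N-1$ calls. *Stage $t$*, for $1\le t\le N$, begins after $t-1$ calls. It ends with the next call or, if $t=N$, with the output.

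**An ideal execution.** Let $\sigma_t$ be $\sigma$ with all labels $\ge t$ replaced by $0$, and let $U_t=\sigma_t^{-1}(0)$. In stage $t$, answer the reduction's own queries using $\sigma_t$.

Suppose it then submits a reward $r$. Write $r(\xi)$ for the mean output on $\xi$ under the true labeling. Write $r^\circ(\xi)$ for the mean output when queries are answered using $\sigma_t$, except that $\xi$ itself gets label $t$ if $\xi\in U_t$. Let $v_i$ be the average of $r^\circ$ over $S_i$ if $i<t$, and over $U_t$ if $i\ge t$. Empty averages are $0$.

The ideal solver returns the maximizer of $v_i-\beta_i$. Since $v_t=\dots=v_N$, its index is at most $t$.

By induction, everything the reduction does in stage $t$ of the ideal execution is determined by $\sigma_t$, its own coins and the earlier penalties. Conditional on these, the labels in $U_t$ are independent and identically distributed, and each label $i\ge t$ has probability
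$$\frac{\eta^8}{1-(t-1)\eta^8}\le2\eta^8 . \tag{7}$$

**Bad events.** We bound five events in the ideal execution.

1. *Some $|S_i|<n/2$ with $i\ge1$.* By Chebyshev's inequality, this has probability at most $4N\eta^8$.

2. *In some stage $t$, one of the reduction's own queries contains a string with true label $\ge t$.* By (7), this has probability at most $2N^2\eta^6$.

3. *Event 1 does not occur, but $|J(\pi_i,r)-v_i|>\eta^2$ for some call and some $i$.* Fix the call $t$ and a string $\xi$, and condition also on $\xi\in S_i$. Run the programs defining $r(\xi)$ and $r^\circ(\xi)$ with the same coins. Since the feedback is ordinal, the runs agree unless the second one submits a string other than $\xi$ with true label $\ge t$. By (7) and independence of the labels, this has probability at most $2N\eta^6$. Hence
$$\mathbb E\sum_{\xi\in S_i}|r(\xi)-r^\circ(\xi)|\le2N\eta^6n .$$
The sum $\sum_{\xi\in S_i}(r^\circ(\xi)-v_i)$ is zero for $i<t$. For $i\ge t$, it has conditional mean zero and conditional variance at most $2n$. Therefore
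$$\mathbb E\Big[|J(\pi_i,r)-v_i|\,\mathbf 1\{|S_i|\ge n/2\}\Big]\le4N\eta^6+2\sqrt2\,\eta^4\le7\eta^4 .$$
By Markov's inequality and a union bound, event 3 has probability at most $7N^2\eta^2$.

4. *At some call, two of the numbers $v_i-\beta_i$ are within $2\eta^2$ of each other.* The fresh penalties are independent of each other and of the $v_i$, and have densities bounded by $2N/\eta$. Each pair therefore contributes at most $8N\eta$, and the total is at most $4N^4\eta$.

5. *The output has $\hat p(S_N)\ge\frac12$.* By (7) with $t=N$ and Markov's inequality, this has probability at most $4\eta^8$.

The five bounds sum to at most $21N^4\eta<\frac14$. If events 1–4 do not occur, the real and ideal executions receive the same answer at every step, so they coincide. Thus, with probability at least $3/4$, the sets $S_1,\dots,S_N$ are nonempty and the real output has $\hat p(S_N)<\frac12$. Averaging over labelings gives the claim. ∎

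**Proof of Theorem 2.5.** Set $c=c_0/4$, and note that $N\ge2$. Give trajectory $\xi$ the random utility $u_{\sigma(\xi)}$ from Lemma B.2. Then
$$\mathcal P(\xi,\xi')=\delta\cdot\operatorname{sign}(\sigma(\xi)-\sigma(\xi')),$$
so duel feedback is ordinal. Since $\epsilon\le c$, we have $\ln(N(1+B))\le(2c/\epsilon)\ln(1+B)$, and hence $\delta\ge2\epsilon$. On the labeling from Lemma B.3, with probability at least $3/4$,
$$\mathcal P(\pi_N,\hat p)=\delta\,(1-\hat p(S_N))>\epsilon .\qquad∎$$

**Proof of Proposition 2.7.** Let the score of $\xi$ be uniform on $[\sigma(\xi),\sigma(\xi)+1]$. This rater has resolution $N+1$. The distribution of the ranking of a list depends only on the relative order of its labels, so the feedback is ordinal. By Lemma B.3, $\mathcal P(\pi_N,\hat p)=1-\hat p(S_N)>\frac12$ with probability at least $3/4$. ∎

### B.5 Proof of Theorem 2.6

We first show that ladders cannot be much longer than those of Lemma B.2.

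**Lemma B.4.** In a Bradley–Terry population of range $B$, suppose that $\mathcal P(q_j,q_k)\ge\delta>0$ for all $1\le k<j\le n$. Then
$$\ln n\le1+\frac{1+\ln(1+2B)}\delta .$$

*Proof.* We use two classical facts. The first is the Fourier integral
$$\tanh\frac x2=2\int_0^\infty\frac{\sin(\omega x)}{\sinh(\pi\omega)}\,d\omega .$$
The second is Hilbert's inequality (Hardy et al., 1952): for all $a,b\in\mathbb C^n$, the form $\mathcal H(a,b)=\sum_{j\ne k}a_j\bar b_k/(j-k)$ satisfies $|\mathcal H(a,b)|\le\pi\|a\|_2\|b\|_2$.

For each $\theta$ and $\omega>0$, let $z_j=\mathbb E_{\xi\sim q_j}e^{\mathrm i\omega u_\theta(\xi)}$, with $\xi$ drawn in the context of $\theta$. Then $|z_j|\le1$, $|z_j-1|\le\omega B$, and
$$\mathcal P(q_j,q_k)=2\,\mathbb E_\theta\int_0^\infty\frac{\operatorname{Im}(z_j\bar z_k)}{\sinh(\pi\omega)}\,d\omega .$$
Since $\mathcal H(\mathbf 1,\mathbf 1)=0$, we have $\mathcal H(z,z)=\mathcal H(z-\mathbf 1,z)+\mathcal H(\mathbf 1,z-\mathbf 1)$. Hence $|\mathcal H(z,z)|\le\pi n\min(1,2\omega B)$. Splitting the integral at $\omega=1/(2B)$,
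$$\sum_{j\ne k}\frac{\mathcal P(q_j,q_k)}{j-k}\le2n\Big(1+\ln\coth\frac\pi{4B}\Big)\le2n\big(1+\ln(1+2B)\big).$$
By anti-symmetry, the left-hand side is at least $2\delta\sum_{d=1}^n(n-d)/d\ge2\delta n(\ln n-1)$. ∎

**The algorithm.** Maintain a list $q_1,\dots,q_n\in\Delta(\Pi)$, starting from any one policy. To extend it, run Hedge on $\{1,\dots,n\}$ for $T_n=\lceil50\ln(n+1)/\epsilon^2\rceil$ rounds. For losses in $[-1,1]$, its average regret is at most $\sqrt{2\ln n/T_n}\le\epsilon/5$. In a round with weights $w$:

1. Let $p=\sum_kw_kq_k$. Call the solver on the reward that indicates a win against a sample from $p$, and let $\pi$ be its output.
2. Estimate every $\mathcal P(\pi,q_k)$ to within $\epsilon/10$ by sampled duels. Call the estimates $\hat P_k$.
3. If $\sum_kw_k\hat P_k\le0.8\epsilon$, output $p$ and stop. Otherwise give Hedge the losses $\hat P_k$.

If all $T_n$ rounds finish, append the uniform mixture $q_{n+1}$ of the returned policies to the list.

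**Correctness.** Suppose all estimates are accurate. The reward in step 1 has mean $(1+\mathcal P(\cdot,p))/2$, so $\pi$ maximizes $\mathcal P(\cdot,p)$ to within $\epsilon/10$. If the algorithm stops, then
$$\sup_{\pi'\in\Pi}\mathcal P(\pi',p)\le0.8\epsilon+0.1\epsilon+0.1\epsilon=\epsilon .$$
Otherwise Hedge's guarantee gives, for every $k\le n$,
$$\mathcal P(q_{n+1},q_k)\ge0.8\epsilon-0.2\epsilon-0.1\epsilon=\epsilon/2 .$$

**Cost.** By Lemma B.4, the length of the list never exceeds
$$n_0=\Big\lfloor\exp\Big(1+\frac{2(1+\ln(1+2B))}\epsilon\Big)\Big\rfloor=(1+B)^{O(1/\epsilon)} .$$
The algorithm therefore makes at most $1+n_0T_{n_0}$ solver calls and at most $n_0^2T_{n_0}$ estimates. By Hoeffding's inequality and a union bound, $O(\epsilon^{-2}\log(n_0T_{n_0}))$ duels per estimate make the first $n_0^2T_{n_0}$ estimates accurate with probability $0.99$. Both totals are $(1+B)^{O(1/\epsilon)}$. ∎
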